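\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{\textbf{One-way distillable secret key vanishes to infinite order\\ at every full-rank extendible state}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-extendible state yields no secret key under one-way communication. We prove that, for all states of full rank, this obstruction is far more stable than extendibility bounds indicate. Fix the local dimensions and a positive lower bound on the smallest eigenvalue. If a state lies within a sufficiently small trace-norm distance $\delta$ of a two-extendible state, then its one-way distillable key is at most $\exp(-\delta^{-\gamma})$, where $\gamma>0$ depends only on the dimensions. A single secret bit with error $\varepsilon\le 1/20$ then costs at least $\exp(\delta^{-\gamma})\ln(1/\varepsilon)$ copies. Both bounds persist when arbitrary two-extendible states are supplied for free, and both hold for channels whose Choi states meet the same assumptions. By contrast, at distance $\delta$ the $k$-extendibility bound of Singh, Horodecki, Philip, and Wilde cannot exclude a secret bit beyond $O(\delta^{-2}\ln(1/\varepsilon))$ copies, for any $k$. The rank assumption cannot be dropped, and the assisted rate cannot in general be bounded by zero. The proof replaces the symmetric extension with an analytic family of linear maps, which we construct for every such state.
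\end{abstract}

\tableofcontents

\section{Introduction}

The basic obstruction to one-way key distillation is cloning. If Eve can prepare a system that is correlated with Alice exactly as Bob's is, she learns whatever Bob learns~\cite{MCL06,ML09}. States with this property are called two-extendible, and the corresponding channels are called antidegradable.

Singh, Horodecki, Philip, and Wilde~\cite{SHPW25} recently made this obstruction quantitative. They showed that a $k$-extendible state passes a privacy test for $\log_2 d$ bits with probability at most $\frac1d+\frac1k-\frac1{dk}$. They used this to bound from below the number of isotropic states needed for one secret bit. Their method certifies a shortage of key as long as $\rho^{\otimes n}$ is hard to tell from an extendible state. This leaves a question:
\begin{quote}
\emph{Once many copies of a state are easy to tell from every extendible state, how many more are needed before a secret bit can be distilled?}
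\end{quote}
We show that superpolynomially many more are needed, for every full-rank state close enough to the two-extendible set. The statement needs no symmetry and holds in all finite dimensions.

\subsection{Secret key distillation from states}

Let $\delta$ be the trace-norm distance from $\rho_{AB}$ to the two-extendible states. The general upper bounds on one-way distillation that we know of in the literature rest on continuity, or on decomposing $\rho$ into a useless part and a remainder~\cite{MCL06,LDS18}. They decay like a power of $\delta$. The finite-blocklength bound of~\cite{SHPW25}, which builds on~\cite{KDWW19,SW25}, stops excluding a secret bit after about $\delta^{-2}$ copies (Proposition~\ref{prop:hierarchy}).

For states with smallest eigenvalue at least $\lambda>0$, and for $\delta$ below a threshold that depends on $\lambda$ and the dimensions, we prove
\begin{equation}\label{eq:main}
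K^{\to}(\rho_{AB})\le \exp(-\delta^{-\gamma}),\qquad \gamma:=\frac{1}{4|A|^2|B|^4}.
\end{equation}
Under the same assumptions, one secret bit with error $\varepsilon\le1/20$ requires at least $\exp(\delta^{-\gamma})\ln(1/\varepsilon)$ copies. The exponent $\gamma$ is small, and we have not optimized it. The point is that the key rate is smaller than every power of $\delta$.

A consequence holds for states of any rank. If white noise is added to a state that is not two-extendible, its key rate vanishes to infinite order as the noise approaches the extendibility threshold.

\subsection{Private communication over channels}

The same bounds hold for channels whose Choi states satisfy the same assumptions, even with unlimited help from antidegradable channels. They therefore apply to the private capacity, the quantum capacity, and the symmetric-side-channel capacity $Q_{ss}$ of~\cite{SSW08}. The published upper bounds that we know of approach zero linearly at the antidegradability threshold, even for the qubit depolarizing channel~\cite{SS08,LDS18,KBKBW26,Low26}.

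The closest results are recent. Zhu and Wang~\cite{ZW26} showed that the private capacity is zero whenever a single linear map, not necessarily positive, lets Eve estimate Bob's observables without bias and with no larger variance. Hirche~\cite{Hir26} placed this condition in a hierarchy of channel orders. Iyer, Ghosal, Ahmed, Meiburg, and Smith~\cite{IGAMS26} proved that $Q_{ss}>0$ for every qubit channel and every depolarizing channel that is not antidegradable. So the assisted version of~\eqref{eq:main} cannot be improved to zero. They also proved that the side channel needed for positive coherent information must grow without bound as one approaches an antidegradable channel of full Kraus rank. Our theorem bounds the rate itself, for side channels of every size.

\subsection{Summary of results}

Interpolation proofs of data processing~\cite{Uhl77,Bei13} use one map that satisfies two Schwarz inequalities, a left one and a right one. Our starting observation is that the two inequalities may be satisfied by different maps, provided that the maps are joined by an analytic family on a strip. We call such a family an \emph{analytic extension}. The maps of~\cite{ZW26} are constant families.

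At full rank, either inequality alone can be met with room to spare. We show that the conflict between them can be pushed far up the strip, where it has exponentially small influence. The results are as follows.
\begin{itemize}
\item \textbf{(Theorem~\ref{thm:dpi})} An analytic extension yields an approximate data-processing inequality between Eve and Bob. Its loss adds under tensor products.
\item \textbf{(Theorem~\ref{thm:exist})} Every state $\rho\ge\lambda I$ within a sufficiently small distance $\delta$ of a two-extendible state has an analytic extension with loss below $\exp(-\delta^{-\gamma})$. The same holds near the larger class of states from~\cite{ZW26}.
\item \textbf{(Theorems~\ref{thm:key} and~\ref{thm:channel})} Under those assumptions, we bound the $n$-shot key and the cost of one secret bit, for states and for channels.
\item \textbf{(Corollary~\ref{cor:deg})} If the Alice--Eve marginal satisfies those assumptions instead, then one-way distillable key and one-way distillable entanglement differ by at most $\exp(-\delta^{-\gamma})$.
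\end{itemize}
Section~\ref{sec:background} fixes notation, and Section~\ref{sec:analytic} proves the two technical theorems. Sections~\ref{sec:states} and~\ref{sec:channels} apply them to states and channels. Section~\ref{sec:examples} gives examples.

\section{Background}\label{sec:background}

\subsection{Quantum states and channels}

All systems are finite-dimensional, and $|A|,|B|\ge2$. We write $\cL(A)$ for the operators on $A$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace, and Hilbert--Schmidt norms. Entropies are in bits. The fidelity is $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1^2$. Complex powers of positive operators are taken on their supports.

For $\theta\in(0,1)$, let
\[
Q_\theta(\alpha\|\beta):=\Tr[\alpha^{1-\theta}\beta^{\theta}].
\]
We use three standard facts about states $\alpha$ and $\beta$~\cite{Pet86,ANSV08}:
\begin{enumerate}
\item $Q_\theta$ does not decrease when a channel is applied to both arguments.
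\item $-\theta^{-1}\log_2Q_\theta(\alpha\|\beta)$ tends to the relative entropy $D(\alpha\|\beta)$ as $\theta\downarrow0$.
\item $Q_{1/2}(\alpha\|\beta)\ge F(\alpha,\beta)$.
\end{enumerate}

Unless stated otherwise, a state $\rho_{AB}$ comes with its canonical purification
\[
|\psi\rangle_{ABE}=\sum_j \sqrt{\rho}\,|j\rangle_{AB}\otimes|j\rangle_E,\qquad |E|=|A||B|.
\]
Eve holds $E$. The canonical purification of a product state is the product of the canonical purifications.

\subsection{Secret keys}

As in~\cite{SHPW25}, $K^{\varepsilon,\to}(\rho_{AB})$ is the largest $\log_2d$ for which local operations and classical communication from Alice to Bob produce a state of fidelity at least $1-\varepsilon$ with a private state of key dimension $d$. The one-way distillable key is
\[
K^\to(\rho):=\inf_{\varepsilon>0}\limsup_{n\to\infty}\frac1nK^{\varepsilon,\to}(\rho^{\otimes n}).
\]

In such a protocol, let $M$ be the public message, and let $X$ and $Y$ be the results of measuring the two key systems. The pair $(X,M)$ is the outcome of a measurement on $A$, and $Y$ is the outcome of a measurement on $BM$. Any purification of the output gives access to $E$ and to a copy of $M$. So Uhlmann's theorem and the defining property of private states~\cite{HHHO09} give a state $\xi_{EM}$ with
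\begin{equation}\label{eq:ccq}
F\Big(\omega_{XYEM},\ \frac1d\sum_{x=0}^{d-1}|xx\rangle\langle xx|_{XY}\otimes\xi_{EM}\Big)\ge1-\varepsilon ,
\end{equation}
where $\omega_{XYEM}$ is the state produced by the protocol. This is all that we use about protocols.

\subsection{Two-extendibility and contractive maps}

A state $\sigma_{AB}$ is $k$-extendible if it has an extension $\sigma_{AB_1\cdots B_k}$ that is invariant under permutations of the $B_i$. For a linear map $J:\cL(B)\to\cL(E)$, define
\[
J^\#(H):=J(H^\dagger)^\dagger .
\]

\begin{definition}
A linear map $J:\cL(B)\to\cL(E)$ is \emph{contractive} for $\rho_{AB}$ if
\begin{equation}\label{eq:contr}
\|(\id\otimes J)(Z)\,|\psi\rangle\|\le\|Z|\psi\rangle\|\qquad\text{for all }Z\in\cL(AB).
\end{equation}
The state is \emph{shadowed} if it has a contractive map with $J(I)=I$ and $J^\#=J$.
\end{definition}

Being shadowed is the state version of the complete observable shadowing of~\cite{ZW26}.

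\begin{lemma}\label{lem:basic}
Every two-extendible state is shadowed. If $J_1$ and $J_2$ are contractive for $\rho_1$ and $\rho_2$, then $J_1\otimes J_2$ is contractive for $\rho_1\otimes\rho_2$.
\end{lemma}

\begin{proof}
Every extension of a state arises by applying a channel to the purifying system. Given a two-extension, let $J$ be the adjoint of that channel. It is unital and completely positive, so the Kadison--Schwarz inequality gives
\[
\|(\id\otimes J)(Z)|\psi\rangle\|^2\le\langle\psi|(\id\otimes J)(Z^\dagger Z)|\psi\rangle=\langle\psi|Z^\dagger Z|\psi\rangle .
\]
For the second claim, \eqref{eq:contr} says that $Z|\psi\rangle\mapsto(\id\otimes J)(Z)|\psi\rangle$ is a well-defined linear contraction on its domain. A tensor product of Hilbert-space contractions is a contraction.
\end{proof}

\section{Analytic extensions}\label{sec:analytic}

Let $\mathbb S:=\{s\in\mathbb C:0\le\operatorname{Re}s\le1\}$.

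\begin{definition}\label{def:analytic}
An \emph{analytic extension} of $\rho_{AB}$ with \emph{loss} $\kappa\ge0$ is a family of linear maps $J_s:\cL(B)\to\cL(E)$, bounded and continuous on $\mathbb S$ and analytic in its interior, such that:
\begin{enumerate}
\item $J_{it}$ and $(J_{1+it})^\#$ are contractive for $\rho$, for all real $t$;
\item $J_s(I)=\varphi(s)I$ for a scalar function $\varphi$ with $|\varphi(\theta)|\ge e^{-\kappa\theta}$ for all $\theta\in[0,1]$.
\end{enumerate}
\end{definition}

A shadowed state has a constant analytic extension with loss zero. By Lemma~\ref{lem:basic}, analytic extensions can be tensored, and their losses add.

\subsection{Data processing from an analytic extension}

\begin{theorem}\label{thm:dpi}
Suppose that $\rho_{AB}$ has an analytic extension with loss $\kappa$. Let $\cA_0$ and $\cA_1$ be completely positive maps from $A$ to a system $R$ such that $\alpha_{RBE}:=\cA_0(\psi)$ and $\beta_{RBE}:=\cA_1(\psi)$ are states. Then, for all $\theta\in(0,1)$,
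\begin{equation}\label{eq:petz}
Q_\theta(\alpha_{RE}\|\beta_{RE})\le e^{2\kappa\theta}\,Q_\theta(\alpha_{RB}\|\beta_{RB}).
\end{equation}
Moreover,
\begin{equation}\label{eq:relent}
D(\alpha_{RB}\|\beta_{RB})\le D(\alpha_{RE}\|\beta_{RE})+\frac{2\kappa}{\ln2}.
\end{equation}
\end{theorem}

\begin{proof}
We abbreviate $\id_R\otimes J_s$ to $J_s$. By summing over rows, \eqref{eq:contr} also holds when the first tensor factor of $Z$ is an operator from $A$ to $R$. Apply it to $Z=HK$, with $H\in\cL(RB)$ and $K$ a Kraus operator of $\cA_0$, and sum the squares over $K$. Do the same with $H^\dagger$ and $\cA_1$. This gives
\begin{equation}\label{eq:two}
\|J_{it}(H)\,\alpha_{RE}^{1/2}\|_2\le\|H\,\alpha_{RB}^{1/2}\|_2,
\qquad
\|\beta_{RE}^{1/2}\,J_{1+it}(H)\|_2\le\|\beta_{RB}^{1/2}\,H\|_2 .
\end{equation}
Both inequalities remain true if $\alpha_{RB}$ and $\beta_{RB}$ are replaced by the invertible operators $a:=\alpha_{RB}+\nu I$ and $b:=\beta_{RB}+\nu I$, where $\nu>0$. Define
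\[
H(s):=b^{(\theta-s)/2}\,a^{(s-\theta)/2},\qquad
G(s):=\beta_{RE}^{s/2}\;J_s(H(s))\;\alpha_{RE}^{(1-s)/2}.
\]
The function $G$ is bounded and continuous on $\mathbb S$ and analytic inside. Imaginary powers are partial isometries, so \eqref{eq:two} bounds both $\|G(it)\|_2$ and $\|G(1+it)\|_2$ by $\|b^{\theta/2}a^{(1-\theta)/2}\|_2$. By the three-lines theorem, the same bound holds for $\|G(\theta)\|_2$.

Since $H(\theta)=I$, we have $G(\theta)=\varphi(\theta)\,\beta_{RE}^{\theta/2}\alpha_{RE}^{(1-\theta)/2}$. Therefore
\[
|\varphi(\theta)|^2\,Q_\theta(\alpha_{RE}\|\beta_{RE})\le\Tr[a^{1-\theta}b^\theta].
\]
Letting $\nu\downarrow0$ proves \eqref{eq:petz}. Applying $-\theta^{-1}\log_2$ and letting $\theta\downarrow0$ proves \eqref{eq:relent}.
\end{proof}

\subsection{Analytic extensions of full-rank states}

\begin{theorem}\label{thm:exist}
Fix $|A|$, $|B|$, and $\lambda>0$, and let $\gamma=1/(4|A|^2|B|^4)$. There is $\delta_0>0$ with the following property. Suppose that
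\begin{equation}\label{eq:hyp}
\rho_{AB}\ge\lambda I
\quad\text{and}\quad
\|\rho-\sigma\|_1\le\delta\ \text{ for a shadowed state }\sigma_{AB},
\quad\text{where }0<\delta\le\delta_0 .
\end{equation}
Then $\rho$ has an analytic extension with loss at most $\frac1{10}\exp(-\delta^{-\gamma})$. In particular, $\sigma$ can be any two-extendible state.
\end{theorem}

In this subsection, $C$ denotes constants that depend only on $|A|$, $|B|$, and $\lambda$. A map is \emph{conjugate-affine} if it is the sum of a constant and a conjugate-linear map. Such maps respect real affine combinations.

The proof has three ingredients. The first is the only place where full rank is used. It shows that the contraction associated with a map $J$ can be prescribed freely.

\begin{lemma}\label{lem:param}
Let $\rho_{AB}\ge\lambda I$. There are a Hilbert space $\cK$ of dimension $|A|(|B|^2-1)$, a complex-affine assignment of maps $J^X:\cL(B)\to\cL(E)$ to operators $X\in\cL(\cK)$, and a conjugate-affine involution $\iota$ of $\cL(\cK)$, such that:
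\begin{enumerate}
\item $J^X(I)=I$ and $(J^X)^\#=J^{\iota X}$;
\item $J^X/\max\{1,\|X\|\}$ is contractive for $\rho$;
\item $\|J^X\|$ and $\|\iota X\|$ are at most $C(1+\|X\|)$.
\end{enumerate}
If $\|\rho-\sigma\|_1\le\delta\le\lambda/2$ for a shadowed state $\sigma$, then there is $X_0$ with $\iota X_0=X_0$ and $\|X_0\|\le1+C_0\delta$. Here $C_0\ge1$ depends only on $|A|$, $|B|$, and $\lambda$.
\end{lemma}

\begin{proof}
We have $\|Z|\psi\rangle\|=\|Z\sqrt\rho\|_2\ge\sqrt\lambda\,\|Z\|_2$. By counting dimensions, $Z\mapsto Z|\psi\rangle$ is a bijection from $\cL(AB)$ onto $ABE$. So for every $J$, the rule $Z|\psi\rangle\mapsto(\id\otimes J)(Z)|\psi\rangle$ defines an operator on $ABE$. This operator commutes with $\cL(A)$. It therefore equals $I_A\otimes W(J)$ for some $W(J)\in\cL(BE)$, and $\|W(J)\|\le C\|J\|$.

Since $\psi_E=\rho^T\ge\lambda I$, we also have
\[
\sqrt\lambda\,\|J(H)\|_2\le\|J(H)|\psi\rangle\|\le\|W(J)\|\,\|H\| ,
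\]
and hence $\|J\|\le C\|W(J)\|$. The maps $J$ and the operators on $BE$ both form spaces of dimension $|B|^2|E|^2$. Thus $W$ is a linear bijection.

Let $\cV$ be the support of $\psi_{BE}$, which has dimension $|A|$, and let $\cK:=\cV^\perp$. Consider the two conditions
\begin{equation}\label{eq:lift}
J(I)=I,\qquad \langle\psi|(\id\otimes J)(Z)|\psi\rangle=\langle\psi|Z|\psi\rangle\quad\text{for all }Z\in\cL(AB).
\end{equation}
The first holds exactly when $W(J)$ is the identity on $\cV$. The second holds exactly when $W(J)^\dagger$ is the identity on $\cV$. Together they say that $W(J)=I_\cV\oplus X$ for some $X\in\cL(\cK)$.

Define $J^X:=W^{-1}(I_\cV\oplus X)$. The operation $\#$ preserves \eqref{eq:lift}, so it induces a conjugate-affine involution $\iota$. Properties 1--3 follow.

Now let $\sigma$ be shadowed by a map $J_*$, and let $\psi^\sigma$ be its canonical purification. Since $\sigma\ge\lambda I/2$, the preceding discussion applies to $\sigma$ too. It gives $\|J_*\|\le C$. A contraction that fixes a vector has an adjoint that fixes the same vector, so $J_*$ satisfies \eqref{eq:lift} with $\psi^\sigma$ in place of $\psi$.

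The identity $\sqrt\rho(\sqrt\rho-\sqrt\sigma)+(\sqrt\rho-\sqrt\sigma)\sqrt\sigma=\rho-\sigma$ yields
\[
\||\psi\rangle-|\psi^\sigma\rangle\|=\|\sqrt\rho-\sqrt\sigma\|_2\le\delta/\sqrt\lambda .
\]
Replacing $\psi^\sigma$ by $\psi$ therefore changes both sides of \eqref{eq:contr} and of the second condition in \eqref{eq:lift} by at most $C\delta\|Z|\psi\rangle\|$. Consequently, with $W$ defined by $\rho$,
\[
\|W(J_*)\|\le1+C\delta,\qquad \big\|\big(I_A\otimes (W(J_*)^\dagger-I)\big)|\psi\rangle\big\|\le C\delta .
\]
The operator $W(J_*)$ is the identity on $\cV$, and the nonzero eigenvalues of $\psi_{BE}$ are at least $\lambda$. Hence $W(J_*)$ lies within $C\delta$ of $I_\cV\oplus X'$, where $X'$ is its compression to $\cK$.

It follows that $\|J^{X'}-J_*\|\le C\delta$. Since $J_*^\#=J_*$, we also have $\|J^{\iota X'}-J_*\|\le C\delta$. Thus $\|\iota X'-X'\|\le C\delta$, and $X_0:=(X'+\iota X')/2$ has the required properties.
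\end{proof}

The second ingredient says that an anti-Hermitian perturbation raises the norm of a positive operator only at second order.

\begin{lemma}\label{lem:norm}
If $0\le S\le aI$ and $Z$ is Hermitian, then $\|S+iZ\|^2\le a^2+2\|Z\|^2$.
\end{lemma}

\begin{proof}
Put $G:=aI-S$. From $(G+iZ)^\dagger(G+iZ)\ge0$, we obtain $i[S,Z]=-i[G,Z]\le G^2+Z^2$. Hence
\[
(S+iZ)^\dagger(S+iZ)=S^2+Z^2+i[S,Z]\le S^2+G^2+2Z^2\le a^2I+2Z^2 . \qedhere
\]
\end{proof}

The third ingredient joins two real affine subspaces by an analytic strip of slow growth. The subspaces need not intersect. The underlying device is classical in Riemann--Hilbert problems: two Schwarz reflections compose to a difference equation. What we need is a growth bound that does not depend on the relative position of the subspaces.

\begin{lemma}\label{lem:strip}
Let $r_0$ and $r_1$ be conjugate-affine involutions of a complex Hilbert space $\mathcal X$ of dimension $N-1$, with $\|r_jx\|\le L(1+\|x\|)$. For every $T\ge10$, there is an entire function $P:\mathbb C\to\mathcal X$ such that, for all real $t$ and complex $s$,
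\[
r_0P(it)=P(it),\qquad r_1P(1+it)=P(1+it),\qquad \|P(s)\|\le C'\,T^{N}e^{|s|/T}.
\]
The constant $C'$ depends only on $N$ and $L$.
\end{lemma}

\begin{proof}
Extend each $r_j$ to the conjugate-linear involution $\hat r_j$ of $\mathbb C\oplus\mathcal X$ that satisfies $\hat r_j(1,x)=(1,r_jx)$. The operator $g:=\hat r_1\hat r_0$ is complex-linear, and its norm is bounded in terms of $L$. It preserves the first coordinate, and it satisfies
\[
\hat r_0\,g\,\hat r_0=g^{-1}.
\]

The operator $g$ has at most $N$ eigenvalues, all nonzero. Choose $\varrho\in[1/T,2/T]$ at distance at least $1/(3NT)$ from the moduli of their principal logarithms. For $|z|=\varrho$, the point $e^z$ is then at distance at least $c/(NT)$ from every eigenvalue, where $c>0$ is an absolute constant. By Cramer's rule, $\|(e^z-g)^{-1}\|\le C'T^N$ on this circle. Define
\[
g_s:=\frac1{2\pi i}\oint_{|z|=\varrho}e^{zs/2}\,(e^z-g)^{-1}\,e^z\,dz .
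\]
This is an entire function of $s$. After enlarging $C'$, it satisfies $\|g_s\|\le C'T^Ne^{|s|/T}$.

In the holomorphic functional calculus, $g_s=f_s(g)$. Here $f_s(\mu)=\mu^{s/2}$ on $\Omega:=\{e^z:|z|<\varrho\}$, and $f_s=0$ outside the closure of $\Omega$. The set $\Omega$ contains $1$ and is invariant under complex conjugation and under $\mu\mapsto1/\mu$. Therefore $g_s$ preserves the first coordinate, and
\[
g\,g_s=g_{s+2},\qquad \hat r_0\,g_s\,\hat r_0=f_{\bar s}(g^{-1})=g_{-\bar s}.
\]

The vector $v:=(1,r_0(0)/2)$ is fixed by $\hat r_0$. Define $P$ by $g_sv=(1,P(s))$. Since $\hat r_1=g\hat r_0$, the two identities above give
\[
r_0P(s)=P(-\bar s),\qquad r_1P(s)=P(2-\bar s).
\]
Setting $s=it$ and $s=1+it$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We take $\delta_0$ small enough for each of the finitely many requirements below. Let $X_0$ be as in Lemma~\ref{lem:param}, and write $X_0=U|X_0|$ with $U$ unitary on $\cK$. Define
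\[
r_0(X):=-UX^\dagger U,\qquad r_1:=\iota\circ r_0\circ\iota .
\]
These are conjugate-affine involutions of $\cL(\cK)$, bounded in terms of $C$. The fixed points of $r_0$ are the operators $iUZ$ with $Z$ Hermitian. The fixed points of $r_1$ are their images under $\iota$.

Set
\[
N:=\dim\cL(\cK)+1\le|A|^2|B|^4,\qquad T:=\delta^{-1/(3N)},\qquad \eta:=2C_0\delta .
\]
Take $P$ from Lemma~\ref{lem:strip}, and define
\[
X(s):=(1-\eta)X_0+\eta P(s).
\]

\emph{Norms on the boundary.} Since $\iota X_0=X_0$, we have $\iota X(s)=(1-\eta)X_0+\eta\,\iota P(s)$. Hence both $X(it)$ and $\iota X(1+it)$ have the form
\[
U\big((1-\eta)|X_0|+i\eta Z\big),\qquad Z=Z^\dagger,\quad \|Z\|\le CT^Ne^{|t|/T}.
\]
Also $(1-\eta)\|X_0\|\le(1-2C_0\delta)(1+C_0\delta)\le1-\delta$. By Lemma~\ref{lem:norm}, the squared norms of both operators are at most
\[
1-\delta+C\delta^2T^{2N}e^{2|t|/T}=1-\delta+C\delta^{4/3}e^{2|t|/T}.
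\]
For small $\delta$, this is at most $1$ when $|t|\le T$, and at most $e^{2|t|}$ when $|t|>T$. Thus
\begin{equation}\label{eq:boundary}
\max\{1,\ \|X(it)\|,\ \|\iota X(1+it)\|\}\le
\begin{cases}1,&|t|\le T,\\ e^{|t|},&|t|>T.\end{cases}
\end{equation}

\emph{Removing the growth.} Put
\[
\kappa:=e^{-T/2},\qquad \varphi(s):=\exp\big(-\kappa(\cos s-1+s)\big),\qquad J_s:=\varphi(s)\,J^{X(s)}.
\]
For $s=\theta+it$, we have
\[
-\ln|\varphi(s)|=\kappa(\cos\theta\cosh t-1+\theta).
\]
Since $\cos1>1/2$, the function $\varphi$ decays doubly exponentially in $|t|$ throughout $\mathbb S$. So $J_s$ is bounded on $\mathbb S$, and it is entire in $s$.

On both boundary lines, $-\ln|\varphi(s)|\ge\kappa(\cosh t-1)/2\ge0$. For $|t|>T$ and large $T$,
\[
\tfrac12\kappa(\cosh t-1)\ge\tfrac12e^{-|t|/2}(\cosh t-1)\ge|t| .
\]
Together with \eqref{eq:boundary} and Lemma~\ref{lem:param}, this shows that $J_{it}$ and $(J_{1+it})^\#$ are contractive for every real $t$.

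Finally, $J_s(I)=\varphi(s)I$ and $\varphi(\theta)\ge e^{-\kappa\theta}$ on $[0,1]$. We have thus constructed an analytic extension with loss $\kappa=\exp(-\frac12\delta^{-1/(3N)})$. Because $1/(3N)>\gamma$, this is at most $\frac1{10}\exp(-\delta^{-\gamma})$ for small $\delta$.
\end{proof}

\section{Limits on one-way secret-key distillation from states}\label{sec:states}

From now on, $\Delta:=\exp(-\delta^{-\gamma})$.

\subsection{Upper bounds on the $n$-shot, one-way distillable key}

\begin{theorem}\label{thm:key}
Let $\rho_{AB}$ satisfy \eqref{eq:hyp}. Let $\tau$ be any two-extendible state, of any finite dimension, and let $n\in\mathbb N$.
\begin{enumerate}
\item[(a)] For $0\le\varepsilon\le1/3$,
\[
K^{\varepsilon,\to}(\rho^{\otimes n}\otimes\tau)\le\frac{n\Delta+3}{1-\varepsilon-\sqrt\varepsilon}.
\]
In particular, $K^\to(\rho)\le\Delta$. The same rate bound holds with assistance from two-extendible states that depend on $n$.
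\item[(b)] For $0<\varepsilon\le1/20$, if $K^{\varepsilon,\to}(\rho^{\otimes n}\otimes\tau)\ge1$, then
\[
n\ge\exp(\delta^{-\gamma})\,\ln(1/\varepsilon).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exist} and Lemma~\ref{lem:basic}, the state $\rho^{\otimes n}\otimes\tau$ has an analytic extension with loss $n\kappa$, where $\kappa\le\Delta/10$. In this proof, $B$ and $E$ denote Bob's and Eve's entire systems. Fix a protocol satisfying \eqref{eq:ccq}. We apply Theorem~\ref{thm:dpi} with $R=XM$, taking $\cA_0$ to be Alice's measurement.

(a) Let $\cA_1$ perform the same measurement, discard $X$, and draw a fresh $X$ from its conditional distribution given $M$. Then \eqref{eq:relent} reads
\begin{equation}\label{eq:cmi}
I(X:B|M)-I(X:E|M)\le\frac{2n\kappa}{\ln2}\le n\Delta .
\end{equation}
The left side equals $H(X|EM)-H(X|BM)$.

By \eqref{eq:ccq}, $\Pr[X\ne Y]\le\varepsilon$. Fano's inequality then gives $H(X|BM)\le\varepsilon\log_2d+1$. Also by \eqref{eq:ccq}, the state $\omega_{XEM}$ is within normalized trace distance $\sqrt\varepsilon$ of $(I/d)\otimes\xi_{EM}$. The continuity bound for conditional entropy of classical--quantum states~\cite[Lemma~2]{Win16} gives $H(X|EM)\ge(1-\sqrt\varepsilon)\log_2d-2$. Hence
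\begin{equation}\label{eq:fano}
(1-\varepsilon-\sqrt\varepsilon)\log_2d\le I(X:B|M)-I(X:E|M)+3 .
\end{equation}
Combining this with \eqref{eq:cmi} proves (a).

(b) Now $d\ge2$. Let $\cA_1$ perform Alice's measurement and then replace $X$ by $X+1$ modulo $d$. Consider the test on $RB$ that computes $Y$ and checks whether $Y=X$. It accepts $\alpha$ with probability at least $1-\varepsilon$ and $\beta$ with probability at most $\varepsilon$. By data processing,
\[
Q_{1/2}(\alpha_{RB}\|\beta_{RB})\le2\sqrt{\varepsilon(1-\varepsilon)}\le2\sqrt\varepsilon .
\]
Both $\alpha_{RE}$ and $\beta_{RE}$ have fidelity at least $1-\varepsilon$ with $(I/d)\otimes\xi_{EM}$. The triangle inequality for the Bures angle gives
\[
Q_{1/2}(\alpha_{RE}\|\beta_{RE})\ge F(\alpha_{RE},\beta_{RE})\ge(1-2\varepsilon)^2\ge0.81 .
\]
So \eqref{eq:petz} at $\theta=1/2$ implies $0.81\le2\sqrt\varepsilon\,e^{n\kappa}$. For $\varepsilon\le1/20$, this gives
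\[
n\kappa\ge\tfrac12\ln(1/\varepsilon)-0.91\ge\tfrac1{10}\ln(1/\varepsilon).
\]
Since $\kappa\le\Delta/10$, the claim follows.
\end{proof}

Exchanging Bob and Eve gives a statement about nearly degradable states. In this regime, approximate degradability~\cite{SSWR17,LDS18} determines the rates up to a polynomially small error. Write $D^\to$ for the one-way distillable entanglement, and $I(A\rangle B):=H(B)-H(AB)$.

\begin{corollary}\label{cor:deg}
Let $\psi_{ABE}$ be any pure state whose marginal $\psi_{AE}$ satisfies \eqref{eq:hyp}, with $\gamma$ and $\delta_0$ taken for the dimensions $|A|$ and $|E|$. Then
\[
I(A\rangle B)_\psi\le D^\to(\psi_{AB})\le K^\to(\psi_{AB})\le I(A\rangle B)_\psi+\Delta .
\]
\end{corollary}

\begin{proof}
The first inequality is the hashing inequality~\cite{DW05}. The second holds because a maximally entangled state is private.

For the third, consider a protocol on $n$ copies. For an outcome $V$ of a measurement on $A^n$, put $f(V):=H(B^n|V)-H(E^n|V)$. Inequality \eqref{eq:cmi}, with Bob and Eve exchanged, says that refining a measurement raises $f$ by at most $2n\kappa/\ln2$. The trivial measurement has $f=nI(A\rangle B)$. A refinement of $(X,M)$ to rank-one effects has $f=0$, because it leaves $B^nE^n$ in a pure state. Therefore
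\[
I(X:B^n|M)-I(X:E^n|M)=f(M)-f(XM)\le nI(A\rangle B)+\frac{4n\kappa}{\ln2}.
\]
Now use \eqref{eq:fano} and $4\kappa/\ln2\le\Delta$.
\end{proof}

\subsection{Comparison with the $k$-extendibility bound}

Let $\beta_k^\varepsilon(\rho)$ be the maximum, over $k$-extendible states $\sigma$, of the minimum of $\Tr[\Lambda\sigma]$ over tests $0\le\Lambda\le I$ with $\Tr[\Lambda\rho]\ge1-\varepsilon$. Theorem~2 of~\cite{SHPW25} states that
\begin{equation}\label{eq:shpw}
K^{\varepsilon,\to}(\rho)\le\log_2\frac{1-1/k}{\beta_k^\varepsilon(\rho)-1/k}
\qquad\text{whenever }\beta^\varepsilon_k(\rho)>1/k .
\end{equation}
The following elementary observation serves only to calibrate Theorem~\ref{thm:key}.

\begin{proposition}\label{prop:hierarchy}
There is an absolute constant $c>0$ with the following property. Let $\rho$ be at trace-norm distance exactly $\delta>0$ from the two-extendible states, and let $n\ge8\delta^{-2}\ln(1/\varepsilon)$. Then for every $k\ge2$, the bound \eqref{eq:shpw} for $\rho^{\otimes n}$ either does not apply or is at least $cn\delta^2$.
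\end{proposition}

\begin{proof}
See Appendix~\ref{app:hierarchy}.
\end{proof}

So for fixed $\lambda$, fixed dimensions, and small $\delta$, no level of the hierarchy certifies a cost above $O(\delta^{-2}\ln(1/\varepsilon))$ copies per secret bit. For $\varepsilon\le1/20$, the true cost is at least $\exp(\delta^{-\gamma})\ln(1/\varepsilon)$.

\section{Limits on forward-assisted private capacity of channels}\label{sec:channels}

For a channel $\cN_{A\to B}$, let $K^{\varepsilon,\to}(\cN)$ be the largest key size attainable from one use of $\cN$ and forward public communication, with the same fidelity criterion~\cite{SHPW25}. Its asymptotic rate is the forward-assisted private capacity $P^\to(\cN)$. A channel is antidegradable exactly when its Choi state is two-extendible~\cite{ML09}.

\begin{theorem}\label{thm:channel}
Suppose that the normalized Choi state of $\cN$ satisfies \eqref{eq:hyp}. Then statements (a) and (b) of Theorem~\ref{thm:key} hold with $\cN^{\otimes n}\otimes\mathcal M$ in place of $\rho^{\otimes n}\otimes\tau$, for every finite-dimensional antidegradable channel $\mathcal M$. In particular,
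\[
\max\{Q(\cN),\ P^\to(\cN),\ Q_{ss}(\cN)\}\le\exp(-\delta^{-\gamma}),
\]
where $Q$ is the quantum capacity.
\end{theorem}

\begin{proof}
Send half of a maximally entangled state through an isometric dilation of $\cN^{\otimes n}\otimes\mathcal M$. The result purifies the Choi state, so it agrees with the canonical purification up to an isometry on the support of Eve's system. The Choi state has an analytic extension with loss $n\kappa$.

Every joint state of $XM$ and the channel input can be obtained from the maximally entangled state by a completely positive map acting on its reference half. Theorem~\ref{thm:dpi} allows such maps, since it does not require them to preserve the trace. The proof of Theorem~\ref{thm:key} now applies without change.

The capacity bounds follow because transmitted entanglement yields key, and because symmetric side channels are antidegradable.
\end{proof}

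\section{Examples}\label{sec:examples}

\subsection{White noise on an arbitrary state}

Let $\rho_{AB}$ be any state that is not two-extendible, of any rank, and put
\[
\rho_q:=(1-q)\rho+q\,\frac{I}{|A||B|}.
\]
Let $q_*>0$ be the least $q$ for which $\rho_q$ is two-extendible. For $q\in[q_*/2,q_*)$, we can take $\lambda=q_*/(2|A||B|)$ and $\delta=2(q_*-q)$. So for $q$ close enough to $q_*$,
\[
K^\to(\rho_q)\le\exp\big(-(2(q_*-q))^{-\gamma}\big).
\]
Every state thus loses its one-way key to infinite order as white noise approaches the extendibility threshold. The isotropic states studied in~\cite{SHPW25} are one instance.

\subsection{Qubit channels}

Consider qubit channels that are not antidegradable and that converge to an antidegradable channel of full Kraus rank. By~\cite{IGAMS26}, each has $Q_{ss}>0$. By Theorem~\ref{thm:channel}, $Q_{ss}$ is eventually smaller than every power of the distance to the antidegradable set. Hence the full-rank boundary of the set $\{Q_{ss}=0\}$ of qubit channels is a transition of infinite order at every point.

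\subsection{Erasure channels}

The $d$-dimensional erasure channel with erasure probability $p\le1/2$ has quantum capacity $(1-2p)\log_2d$~\cite{BDS97}. It is antidegradable at $p=1/2$, and its capacity vanishes only linearly there. The same holds for the one-way key of its Choi state, which does not have full rank. So the rank assumption in \eqref{eq:hyp} cannot be removed. Of the two families examined in~\cite{SHPW25}, isotropic states and erasure channels, only the first has a flat threshold.

\section{Conclusion}

\subsection{Summary}

We introduced analytic extensions and showed that they give a data-processing inequality whose loss is additive. We constructed one for every state $\rho\ge\lambda I$ sufficiently close to a shadowed state, with a loss smaller than every power of the distance. As a result, one-way distillable key and private capacity vanish to infinite order at every full-rank two-extendible state and every antidegradable channel of full Kraus rank. Near such a state, the cost of one secret bit exceeds superpolynomially what the $k$-extendibility bound can certify.

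\subsection{Future directions}

We have not determined the best exponent $\gamma$, or whether it can be chosen independently of the dimensions. We have not computed the threshold $\delta_0$.

Our bounds survive assistance from two-extendible states. By~\cite{IGAMS26}, they therefore cannot reach zero for depolarizing channels that are not antidegradable. Whether the unassisted key of isotropic states is exactly zero just beyond the extendibility threshold is not decided here.

\appendix

\section{Proof of Proposition~\ref{prop:hierarchy}}\label{app:hierarchy}

By duality, there is a Hermitian operator $O_{AB}$ with $\|O\|\le1$ and $\Tr[O\rho]\ge w+\delta$, where $w$ is the maximum of $\Tr[O\sigma]$ over two-extendible states $\sigma$. Equivalently, $w$ is the largest eigenvalue of $(O_{AB_1}+O_{AB_2})/2$. So the operators $x_i:=O_{AB_i}-wI$ satisfy $x_1+x_2\le0$ and $\|x_i\|\le2$.

Let $\Lambda$ project onto the event that the average of $O$ over the $n$ copies is at least $w+\delta/2$. By Hoeffding's inequality,
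\[
\Tr[\Lambda\rho^{\otimes n}]\ge1-e^{-n\delta^2/8}\ge1-\varepsilon .
\]
Write $\Lambda_i$ for this projection acting on $A^nB_i^n$.

For $0\le\mu\le1$, Taylor expansion gives
\[
\|e^{\mu x_1}e^{\mu x_2}\|\le\|e^{\mu(x_1+x_2)}\|+C_1\mu^2\le1+C_1\mu^2
\]
for an absolute constant $C_1\ge1$. Since $\|\Lambda_i(e^{-\mu x_i})^{\otimes n}\|\le e^{-n\mu\delta/2}$, we obtain
\[
\|\Lambda_1\Lambda_2\|\le e^{-n\mu\delta}(1+C_1\mu^2)^n\le e^{-n\delta^2/(4C_1)}=:u ,
\]
where we chose $\mu=\delta/(2C_1)$.

The norm of $\sum_{i=1}^k\Lambda_i$ equals that of the block matrix $[\Lambda_i\Lambda_j]_{i,j}$, which is at most $1+(k-1)u$. Thus every $k$-extendible state passes $\Lambda$ with probability at most $\frac1k+(1-\frac1k)u$. This bounds $\beta_k^\varepsilon(\rho^{\otimes n})$. So whenever \eqref{eq:shpw} applies, its right side is at least $\log_2(1/u)$. \qed

\end{document}
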